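\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mypro}{Proposition}
\newtheorem{myass}{Assumption}
\newtheorem{mylem}{Lemma}
\newtheorem{mythr}{Theorem}
\newcommand{\eb}{\bar\varepsilon}
\newcommand{\eo}{\bar\varepsilon_{\rm off}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}

\begin{document}
\title{\LARGE Sharp Regularization Thresholds for Robust Data-Driven Model Predictive Control with Terminal Ingredients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-step data-driven model predictive control (MPC) with terminal ingredients for an unknown controllable and observable linear system, with input constraints and output noise bounded by $\eb$. The Hankel coefficients and the slack are penalized with weights of order $\eb^{\beta_\alpha}$ and $\eb^{-\beta_\sigma}$, where $\beta_\alpha,\beta_\sigma>0$. Yang et al.\ proved local practical exponential stability for $\beta_\alpha+\beta_\sigma<2$ under a constraint qualification. Assuming persistent excitation, standard horizon and terminal conditions, and small noise, we remove the constraint qualification and enlarge this range. If the past window holds as many output values as the system has states, then $\beta_\alpha<2$ suffices and the offset is $O(\eb)$. If it holds more, then $\max\{\beta_\alpha,\beta_\sigma\}<2$ suffices and the offset is $O(\eb^\kappa)$, with $\kappa=\min\{1,2-\beta_\sigma,2-(\beta_\alpha+\beta_\sigma)/2\}$. For every exponentially unstable plant, given one spare prediction step and some spare data, these orders are optimal under worst-case noise, and the conditions are necessary except on the line $\beta_\alpha=2$. For $\beta_\alpha+\beta_\sigma\le2$, the guarantee holds on every bounded part of the nominal feasible set, even with a terminal equality constraint.
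\end{abstract}

\section{Introduction}
Model predictive control (MPC) handles constraints by repeated optimization, and a terminal cost and terminal set are the classical means of making it stabilizing \cite{rawlings}. For an unknown linear time-invariant (LTI) system, the fundamental lemma of Willems et al.\ \cite{willems} allows a Hankel matrix of recorded data to replace the model \cite{coulson}. With noisy outputs, one adds a slack to the data equation and penalizes both the slack and the Hankel coefficients. The two weights must be scaled with the noise bound $\eb$. The usual orders are $\eb^{\beta_\alpha}$ for the coefficients and $\eb^{-\beta_\sigma}$ for the slack.

Berberich et al.\ \cite{berb21} proved practical exponential stability under a terminal equality constraint. Their controller applies several inputs per optimization, and its one-step version is covered only locally. General terminal ingredients for noise-free data were designed in \cite{berbterm}. Bongard et al.\ \cite{bongard} replaced terminal ingredients by a long horizon and used $\beta_\alpha=\beta_\sigma=1$. The multi-step analysis in \cite{berbinh} assumes $\beta_\alpha+\beta_\sigma<2$ and the linear independence constraint qualification (LICQ), and it asks whether LICQ can be relaxed. The closest work is that of Yang, Bai, Wang, and Shi \cite{yang}. Under the same two assumptions, their Theorem~2 gives local practical exponential stability of a one-step scheme with terminal ingredients. The offset is an unspecified $\mathcal K_\infty$ function of $\eb$.

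Stronger forms of stability are known for other controllers. They include practical input-to-state stability of a tube-based scheme \cite{wang}, an offset proportional to the noise for a subspace-based scheme with known system order \cite{li}, and exponential stability with learned input-output models \cite{bold}. The effect of regularization on a single optimization is studied in \cite{klaedtke,sasfi}, and statistical lower bounds are given in \cite{he}. To our knowledge, it has not been determined which scalings of the two weights stabilize the closed loop, or what offset each scaling produces.

We address both questions for the controller of \cite{yang}, without modifying it. The answer depends on whether the past window is \emph{redundant}, that is, whether it holds more output values than the system has states. Under Assumptions~\ref{a:pe}--\ref{a:term} (excitation, horizon, and terminal conditions) and for small noise, our contributions are as follows.
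\begin{enumerate}
\item We prove an exponential input-to-state stability estimate without LICQ, with a gain whose dependence on the weights is explicit. It covers $\beta_\alpha<2$ for nonredundant windows and $\max\{\beta_\alpha,\beta_\sigma\}<2$ for redundant ones (Theorems~\ref{t:iss} and~\ref{t:main}).
\item We prove matching converse results for \emph{every} exponentially unstable plant, provided that the horizon and the data record are slightly longer than the minimum (Assumption~\ref{a:spare}). This gives the exact stability range off the line $\beta_\alpha=2$ and the exact order of the worst-case offset (Theorems~\ref{t:conv} and~\ref{t:main}).
\item For $\beta_\alpha+\beta_\sigma\le2$, we extend the guarantee from a neighborhood of the origin to every bounded part of the nominal feasible set, boundary included. This covers one-step MPC with a terminal equality constraint (Proposition~\ref{p:entry} and Theorem~\ref{t:iss}).
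\end{enumerate}

Section~\ref{s:pre} gives the setting, and Section~\ref{s:main} states the results. Section~\ref{s:ex} applies them to an example, and Section~\ref{s:con} concludes. The longer proofs are in the Appendix.

\textit{Notations}: The norm $\|\cdot\|$ is Euclidean or spectral, and $\|x\|_P^2=x^\top Px$. We write $(x,y)$ and $x_{[i,j]}$ for stacked column vectors. The Hankel matrix $H_T(x)$ of $\{x_k\}_{k=0}^{N-1}$ has the columns $x_{[j,j+T-1]}$, $0\le j\le N-T$. The pseudoinverse is $(\cdot)^\dagger$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. We write $p\lesssim q$ if $p\le cq$, where $c$ depends only on the plant, the noise-free data, and the quantities $l,L,Q,R,\mathbb U,c_f$ introduced below. In particular, $c$ is independent of the noise and of the regularization weights.

\section{Preliminaries}\label{s:pre}
\subsection{System Description}
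The plant is
\begin{equation}\label{e:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with state, input, and output dimensions $n_x,n_u,n_y\ge1$. It is controllable and observable, and its matrices are unknown. An offline record $\{u^d_k,\tilde y^d_k\}_{k=0}^{N-1}$ is available, where $\tilde y_k^d=y_k^d+\varepsilon^d_k$ and $\|\varepsilon^d_k\|\le\eo$. Online we measure $\tilde y_k=y_k+\varepsilon_k$, where $\|\varepsilon_k\|\le\eb_{\rm on}$. Put $\eb=\max\{\eo,\eb_{\rm on}\}$.

The input must lie in a compact set $\mathbb U$ with $0\in\operatorname{int}\mathbb U$, defined by finitely many affine or convex quadratic inequalities. As in the analysis of \cite{yang}, the target is the origin.

\subsection{Willems et al.'s Fundamental Lemma}
A sequence $u^d$ is persistently exciting of order $T$ if $H_T(u^d)$ has full row rank.

\begin{mylem}[\cite{willems}]\label{l:fl}
If $u^d$ is persistently exciting of order $T+n_x$, then the length-$T$ input-output trajectories of \eqref{e:sys} are exactly the vectors $(H_T(u^d)\alpha,H_T(y^d)\alpha)$.
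\end{mylem}

\subsection{Extended System Representation}
Define $\cO_j,\mathcal T_j,\mathcal R_j$ by $y_{[0,j-1]}=\cO_jx_0+\mathcal T_ju_{[0,j-1]}$ and $x_j=A^jx_0+\mathcal R_ju_{[0,j-1]}$. Fix $l$ such that $\cO_l$ has full column rank. The extended state is $\xi_k=(u_{[k-l,k-1]},y_{[k-l,k-1]})$. Let $\Xi$ be the subspace of extended states that the plant can produce. Then $x_k=\Gamma\xi_k$, where $\Gamma=[\mathcal R_l-A^l\cO_l^\dagger\mathcal T_l,\ A^l\cO_l^\dagger]$. Shifting the window and appending $u_k$ and $y_k=C\Gamma\xi_k+Du_k$ defines the matrices in
\[
\xi_{k+1}=\tilde A\xi_k+\tilde Bu_k .
\]
They satisfy $\tilde A\Xi\subseteq\Xi$ and $\im\tilde B\subseteq\Xi$. We record redundancy of the window by
\[
\chi=0\ \text{ if } ln_y=n_x,\qquad \chi=1\ \text{ if } ln_y>n_x .
\]

\subsection{Problem Formulation}
\begin{mydef}\label{d:pes}
A family of closed loops indexed by $\eb$ is practically exponentially stable with \emph{offset} $d\in\mathcal K_\infty$ if there are $c,\delta,\eb_{\max}>0$ and $\rho\in(0,1)$ such that
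\[
\|\xi_t\|\le c\rho^t\|\xi_0\|+d(\eb),\qquad t\ge0,
\]
for all $\eb\in(0,\eb_{\max}]$, all offline and online noise bounded by $\eb$, and all $\xi_0\in\Xi$ with $\|\xi_0\|\le\delta$.
\end{mydef}

We ask which regularization weights give this property, and with what smallest offset.

\section{Main Results}\label{s:main}
Section~\ref{s:scheme} recalls the controller. Sections~\ref{s:dec}--\ref{s:entry} compare it with nominal MPC, and Section~\ref{s:stab} derives stability. Sections~\ref{s:conv} and~\ref{s:sharp} show that the result is sharp. Section~\ref{s:disc} relates it to earlier work.

\subsection{Robust Data-Driven MPC with Terminal Ingredients}\label{s:scheme}
Let $L$ be the horizon, $T=L+l$, and $M=N-T+1$. For a prediction $z=(\bar u_{[0,L-1]},\bar y_{[0,L-1]})$, let $\bar\xi_L$ consist of its last $l$ inputs and outputs. With $Q,R,P\succ0$ and $r\ge0$, set
\begin{align*}
J(z)&=\sum_{k=0}^{L-1}\big(\|\bar u_k\|_R^2+\|\bar y_k\|_Q^2\big)+\|\bar\xi_L\|_P^2=z^\top Wz,\\
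\cZ&=\{z:\ \bar u_0,\dots,\bar u_{L-1}\in\mathbb U,\ \|\bar\xi_L\|_P^2\le r\}.
\end{align*}
Given weights $a,b>0$, the controller of \cite{yang} solves
\begin{equation}\label{e:mpc}
\begin{aligned}
\min_{z\in\cZ,\,\alpha,\,\sigma}\ &J(z)+a\|\alpha\|^2+b^{-1}\|\sigma\|^2\\
\text{s.t. }\ &(u_{[t-l,t-1]},\bar u_{[0,L-1]})=H_T(u^d)\alpha,\\
&(\tilde y_{[t-l,t-1]},\bar y_{[0,L-1]})+\sigma=H_T(\tilde y^d)\alpha
\end{aligned}
\end{equation}
at each time $t$ and applies the first input of the optimal prediction $z_t^*$. The weights in \cite{yang} are
\begin{equation}\label{e:tune}
a=\lambda_\alpha\eb^{\beta_\alpha},\quad b=\eb^{\beta_\sigma}/\lambda_\sigma,\qquad \lambda_\alpha,\lambda_\sigma,\beta_\alpha,\beta_\sigma>0 .
\end{equation}
We keep $a,b$ general until Section~\ref{s:sharp}. The next three assumptions hold throughout.

\begin{myass}\label{a:pe}
$u^d$ is persistently exciting of order $T+n_x$.
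\end{myass}
\begin{myass}\label{a:hor}
$L\ge l+n_x$.
\end{myass}
\begin{myass}\label{a:term}
For a constant $c_f\ge1$, we have $c_f^{-1}I\preceq P\preceq c_fI$ and $r\in\{0\}\cup[c_f^{-1},c_f]$. There is a matrix $K$ such that every $\xi\in\mathbb R^{l(n_u+n_y)}$ with $\|\xi\|_P^2\le r$ satisfies $K\xi\in\mathbb U$ and
\[
\|(\tilde A+\tilde BK)\xi\|_P^2\le\|\xi\|_P^2-\|K\xi\|_R^2-\|(C\Gamma+DK)\xi\|_Q^2 .
\]
\end{myass}

Any single design has such a constant $c_f$. Our upper bounds depend on $(P,K,r)$ only through $c_f$, so they also apply when these ingredients are computed from the noisy record. The terminal equality constraint $r=0$ is always allowed, and in that case we take $K=0$.

Problem \eqref{e:mpc} is always feasible, since $0\in\cZ$, $H_T(u^d)$ has full row rank, and $\sigma$ is free. By strong convexity it has a unique solution. Hence the closed loop is well defined and $u_t\in\mathbb U$.

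We order length-$T$ signals as (past, future). Let $H$ be the stack of $H_T(u^d)$ and $H_T(y^d)$ in this order. By Lemma~\ref{l:fl}, $\cB=\im H$ is the space of trajectories. Let $S$ map an output sequence $v=(v_{-l},\dots,v_{L-1})$ to the signal with zero input and output $v$. Put $E=H_T(\varepsilon^d)$ and $e_t=(\varepsilon_{[t-l,t-1]},0)\in\mathbb R^{Tn_y}$. Then $\|E\|\lesssim\eo$, and the equality constraints of \eqref{e:mpc} become
\begin{equation}\label{e:data}
(\xi_t,z)=H\alpha+S(E\alpha-\sigma-e_t).
\end{equation}
Two numbers govern the analysis:
\begin{equation}\label{e:eta}
\eta=a+b+\frac{\eb^2}{a}+\chi\frac{\eb^2}{b},\quad
g=1+\chi\Big(\frac{\eo}{b}+\frac{\eo}{\sqrt{ab}}\Big).
\end{equation}
We will need $\eta$ to be small, and $g$ will be the noise gain. The arithmetic-geometric mean inequality gives
\begin{equation}\label{e:geps}
g\eb\le2\eta .
\end{equation}

\subsection{Nominal Problem and Absorbable Output Errors}\label{s:dec}
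The nominal problem minimizes $J(z)$ over $z\in\cZ$ with $(\xi,z)\in\cB$. Let $V(\xi)$ be its value and $\Xi_L\subseteq\Xi$ its feasible set.

Let $\cZ_0$ be the span of $\cZ$. It is the whole space if $r>0$, and $\{z:\bar\xi_L=0\}$ if $r=0$. The set $\cZ$ contains a ball of $\cZ_0$ around the origin whose radius depends only on $\mathbb U$ and $c_f$. Put $\cV=\{z\in\cZ_0:(0,z)\in\cB\}$. For $\xi\in\Xi$, let $Z\xi$ minimize $J$ over $z\in\cZ_0$ with $(\xi,z)\in\cB$. Let $A_0\xi$ be the successor of $\xi$ under the first input of $Z\xi$. The next lemma is standard; compare \cite{rawlings,berbterm}.

\begin{mylem}\label{l:nom}
The nominal closed loop converges to zero from every $\xi_0\in\Xi_L$. The map $Z$ is well defined and linear, with $\|Z\|\lesssim1$. There is a norm on $\Xi$ with $\|\xi\|\le|\xi|_*\lesssim\|\xi\|$ and $|A_0\xi|_*\le\rho_0|\xi|_*$, where $\rho_0<1$ and $(1-\rho_0)^{-1}\lesssim1$.
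\end{mylem}
\textit{Proof}: See Appendix~\ref{x:nom}.

We call an output error $v$ \emph{absorbable} if a change of the prediction can account for it without slack. These errors form the subspace
\[
\cA=\{v:\ Sv\in\cB+(\{0\}\times\cZ_0)\}.
\]
Let $\Pi$ be the orthogonal projector onto $\cA^\perp$.

\begin{mylem}\label{l:abs}
We have $v\in\cA$ if and only if $v_{[-l,-1]}\in\im\cO_l$ and, when $r=0$, also $v_{[L-l,L-1]}\in\im\cO_l$. In particular, $\|\Pi\|=\chi$.
\end{mylem}
\textit{Proof}: See Appendix~\ref{x:nom}.

Let $\Psi v$ minimize $J$ over $z\in\cZ_0$ with $(0,z)-S(I-\Pi)v\in\cB$, and put $\Phi v=H^\dagger\big((0,\Psi v)-S(I-\Pi)v\big)$. These maps are linear, $\|\Psi\|+\|\Phi\|\lesssim1$, and
\begin{equation}\label{e:psi}
(0,\Psi v)=H\Phi v+S(I-\Pi)v .
\end{equation}
By optimality, both $Z\xi$ and $\Psi v$ are $W$-orthogonal to $\cV$.

The part $\Pi v$ must be covered by the slack or by coefficients in $\ker H$, which act only through the offline noise. The cheapest compromise is given by the linear map
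\begin{equation}\label{e:G}
Gs=\operatorname*{arg\,min}_{k\in\ker H}\ ab\|k\|^2+\|\Pi(s-Ek)\|^2 .
\end{equation}

\subsection{Sensitivity of the Optimal Solution}
The candidate solutions in \cite{yang,bongard} place the whole noise in the slack, at a cost of order $\eb^2/b$. We instead distribute it by means of $\Psi$ and $G$.

\begin{mylem}\label{l:cand}
Let $\eta$ be sufficiently small. Let $(\xi_t,z^\circ)\in\cB$ with $z^\circ\in\cZ_0$, and put $\omega=1+\|(\xi_t,z^\circ)\|$. Then \eqref{e:data} has a solution with $z\in\cZ_0$ and
\[
\|z-z^\circ\|\lesssim\omega\eta,\qquad a\|\alpha\|^2+b^{-1}\|\sigma\|^2\lesssim\omega^2\eta .
\]
\end{mylem}

Near the origin, this candidate is accurate enough to identify the leading term of the optimizer.

\begin{mypro}\label{p:sens}
There are $\eta_1,\delta_1>0$ such that $\eta\le\eta_1$ and $\|\xi_t\|\le\delta_1$ imply
\begin{multline}\label{e:exp}
\|z_t^*-Z\xi_t+\Psi(I-EG)e_t\|\\
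\lesssim\sqrt\eta\,\big(\|\xi_t\|+g\|e_t\|\big)+\chi\frac{\eo}{b}\|e_t\|,
\end{multline}
and
\begin{equation}\label{e:sens}
\|z_t^*-Z\xi_t\|\lesssim\sqrt\eta\,\|\xi_t\|+g\|e_t\| .
\end{equation}
\end{mypro}
\textit{Proofs}: See Appendix~\ref{x:sens}.

Estimate \eqref{e:sens} gives stability. The finer estimate \eqref{e:exp} is needed for the converse.

\subsection{Convergence from the Nominal Feasible Set}\label{s:entry}
Fix $\varrho\ge1$ and $\theta\in(0,1)$. We consider two nonlocal situations.
\begin{itemize}
\item[(F)] $\xi_0\in\Xi_L$, $\|\xi_0\|\le\varrho$, and $\eb^2\le\varrho\,ab$.
\item[(I)] $\xi_0\in\theta\,\Xi_L$, $\|\xi_0\|\le\varrho$, $r>0$, and $\|(\tilde A+\tilde BK)\xi\|_P\le\theta\|\xi\|_P$ for all $\xi$.
\end{itemize}
Case (F) includes $r=0$ and the boundary of $\Xi_L$, where noise can make the nominal problem infeasible at later times. Case (I) puts no condition on the product $ab$.

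\begin{mypro}\label{p:entry}
For every $\delta>0$ there are $\eta_2>0$ and $t_0$, depending also on $\varrho$ and $\theta$, with the following property. If $\eta\le\eta_2$ and (F) or (I) holds, then $\|\xi_t\|\le\delta$ for some $t\le t_0$.
\end{mypro}
\textit{Proof}: See Appendix~\ref{x:entry}.

\subsection{Exponential Input-to-State Stability}\label{s:stab}
\begin{mythr}\label{t:iss}
Let Assumptions~\ref{a:pe}--\ref{a:term} hold, and fix $\varrho\ge1$ and $\theta\in(0,1)$. There are $\eta_0,\delta,c>0$ and $\rho\in(0,1)$, independent of $a$, $b$, and the noise, with the following property. Suppose that $\eta\le\eta_0$ and $\xi_0\in\Xi$, and that $\|\xi_0\|\le\delta$, or (F), or (I) holds. Then, for all $t\ge0$,
\begin{equation}\label{e:iss}
\|\xi_t\|\le c\rho^t\|\xi_0\|+c\,g\sum_{k=-l}^{t-1}\rho^{t-k}\|\varepsilon_k\| .
\end{equation}
\end{mythr}
\textit{Proof}: See Appendix~\ref{x:iss}.

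The offline noise affects only the smallness condition and the gain. If the online noise tends to zero, then so does the state.

\subsection{Lower Bounds}\label{s:conv}
For the converse we need one spare prediction step and $n_yT$ spare samples.

\begin{myass}\label{a:spare}
$L\ge l+n_x+1$, and the first $N-n_yT$ samples of $u^d$ are persistently exciting of order $T+n_x$.
\end{myass}

We call the plant \emph{exponentially unstable} if $A$ has an eigenvalue of modulus greater than one.

\begin{mythr}\label{t:conv}
Let Assumptions~\ref{a:pe}--\ref{a:spare} hold with fixed $P$ and $r$. Let $0<\eo=\eb_{\rm on}=\eb\le1$ and $a\le1$. There are $c_1,c_2,\eta_3>0$, independent of $a,b,\eb$, such that the following statements hold.
\begin{enumerate}
\item Suppose that the plant is exponentially unstable and $a\le c_1\eb^2$. For some admissible offline noise and zero online noise, there are arbitrarily small $\xi_0$ with $\|\xi_t\|\to\infty$.
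\item If the plant is exponentially unstable, then there are arbitrarily small $\xi_0$ for which some admissible noise gives $\sup_t\|\xi_t\|\ge\eb$.
\item If $\chi=1$ and $\xi_0=0$, then some admissible noise gives
\[
\|\xi_1\|\ge c_1\,\eb^2/(b+\eb^2).
\]
\item If $\chi=1$, $\xi_0=0$, and $\eta\le\eta_3$, then some admissible noise gives
\[
\|\xi_1\|\ge c_1\,\eb^2/\sqrt{ab}-c_2\,(\eb+\eb^2/b).
\]
\end{enumerate}
\end{mythr}
\textit{Proof}: See Appendix~\ref{x:conv}.

In the first statement, the optimizer cancels the predicted output with offline noise instead of with the input. A related collapse of the feedback gain was found for direct data-driven linear quadratic regulation in \cite{zeng}. The second statement is the familiar argument that noise can hide a small output.

In the third, the offline noise ties an inconsistency in the past window to the next input, so that online noise dictates that input. Noncausal data-driven predictors are discussed in \cite{sader}. In the fourth, a past inconsistency is fitted along a data direction of size $\sqrt{ab}$. The resulting coefficients then multiply noise of size $\eb$ in the future rows.

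\subsection{Sharp Conditions for Practical Exponential Stability}\label{s:sharp}
Call $(\beta_\alpha,\beta_\sigma)$ \emph{admissible} if
\[
\beta_\alpha<2\ \ (\chi=0),\qquad \max\{\beta_\alpha,\beta_\sigma\}<2\ \ (\chi=1),
\]
and define
\[
\kappa=\begin{cases}1,&\chi=0,\\[1mm]
\min\big\{1,\ 2-\beta_\sigma,\ 2-\tfrac12(\beta_\alpha+\beta_\sigma)\big\},&\chi=1.\end{cases}
\]

\begin{mythr}\label{t:main}
Let Assumptions~\ref{a:pe}--\ref{a:term} hold and use the weights \eqref{e:tune}.
\begin{enumerate}
\item For admissible exponents, the closed loop is practically exponentially stable with offset $d(\eb)=c\,\eb^\kappa$. If $\beta_\alpha+\beta_\sigma\le2$, then for every $\varrho$ the bound holds for all $\xi_0\in\Xi_L$ with $\|\xi_0\|\le\varrho$, with constants and a noise threshold that depend on $\varrho$.
\end{enumerate}
Suppose in addition that Assumption~\ref{a:spare} holds, that $P$ and $r$ are fixed, and that the plant is exponentially unstable.
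\begin{enumerate}\setcounter{enumi}{1}
\item Let $\beta_\alpha\ne2$. The closed loop is practically exponentially stable if and only if the exponents are admissible. In that case, every offset satisfies $d(\eb)\ge c'\eb^\kappa$ for some $c'>0$ and all small $\eb$.
\item Let $\beta_\alpha=2$. Practical exponential stability fails if $\chi=1$ and $\beta_\sigma\ge2$. Otherwise, it holds for all sufficiently large $\lambda_\alpha$ and fails for all sufficiently small $\lambda_\alpha$.
\end{enumerate}
\end{mythr}
\textit{Proof}: Take $\eo=\eb_{\rm on}=\eb$. As $\eb\to0$,
\begin{align*}
\eta&=\lambda_\alpha^{-1}\eb^{2-\beta_\alpha}+\chi\lambda_\sigma\eb^{2-\beta_\sigma}+o(1),\\
g\eb&=\eb+\chi\lambda_\sigma\eb^{2-\beta_\sigma}+\chi\sqrt{\lambda_\sigma/\lambda_\alpha}\;\eb^{2-(\beta_\alpha+\beta_\sigma)/2}.
\end{align*}
In every case where stability is claimed, $\eta\le\eta_0$ for small $\eb$. Theorem~\ref{t:iss} then gives an offset of order $g\eb$, that is, of order $\eb^\kappa$. If $\beta_\alpha+\beta_\sigma\le2$, then $\eb^2/(ab)\le\lambda_\sigma/\lambda_\alpha$ for $\eb\le1$, so (F) applies after enlarging $\varrho$.

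Theorem~\ref{t:conv}.1 excludes $\beta_\alpha>2$, and also $\beta_\alpha=2$ with $\lambda_\alpha\le c_1$. If $\chi=1$ and $\beta_\sigma\ge2$, then the bound in Theorem~\ref{t:conv}.3 does not tend to zero, so no offset in $\mathcal K_\infty$ exists.

Finally, let the exponents be admissible and $\eb$ small. Theorem~\ref{t:conv}.2 gives $\eb\le d(\eb)$. If $\chi=1$, then Theorem~\ref{t:conv}.3 gives $\eb^2/b=O(d(\eb))$, and hence Theorem~\ref{t:conv}.4 gives $\eb^2/\sqrt{ab}=O(d(\eb))$. Thus $g\eb=O(d(\eb))$. \hfill$\square$

\subsection{Discussion and Comparison with Existing Results}\label{s:disc}
Theorem~2 of \cite{yang} assumes that the semidefinite program for the terminal ingredients is feasible. This forces $\chi=0$, as in the noise-free design of \cite{berbterm}. Indeed, the proof of \cite[Thm.~1]{yang} bounds $\tilde A+\tilde BK$ uniformly over a set of models that contains every $\Delta$ with $y^d_k=\Delta\,(\xi_k^d,u_k^d)$ for all $k$. If $\chi=1$, choose a nonzero $w\perp\Xi$. Adding $f\,[w^\top\ 0]$ to $\Delta$, for arbitrary $f$, preserves this identity and makes $\tilde A+\tilde BK$ unbounded.

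In the setting of \cite{yang}, Theorem~\ref{t:main} therefore removes LICQ and replaces $\beta_\alpha+\beta_\sigma<2$ by $\beta_\alpha<2$. It gives a linear offset, and throughout the range treated in \cite{yang} it replaces the small neighborhood by any bounded part of $\Xi_L$. For $r=0$, it also removes the multi-step implementation of \cite{berbinh}.

The case $\chi=1$ arises whenever $l$ exceeds the observability index. Under the hypotheses of Theorem~\ref{t:main}.2, the offset is then linear exactly when $\beta_\sigma\le1$ and $\beta_\alpha+\beta_\sigma\le2$. The earlier condition $\beta_\alpha+\beta_\sigma<2$ is thus neither necessary for stability nor sufficient for a linear offset.

The results have some limits. Like \cite{yang}, we treat input constraints only. The noise threshold for (F) and (I) comes from a compactness argument and is not explicit. For $\chi=1$ and $r>0$, the terminal ingredients are assumed to be given. The lower bounds concern worst-case noise. We do not settle intermediate values of $\lambda_\alpha$ on the line $\beta_\alpha=2$, or the necessity of $\beta_\alpha\le2$ for plants that are not exponentially unstable.

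\section{Example}\label{s:ex}
The pendulum model in \cite{yang} has $n_x=2$, $n_u=n_y=1$, and
\[
A=\begin{bmatrix}1.0121&0.1445\\0.1084&0.5061\end{bmatrix}.
\]
It is exponentially unstable because $\det(I-A)<0$. Take $L=6$, $r=0$, and a record satisfying Assumption~\ref{a:spare}. Table~\ref{tab} compares the exact window $l=2$ with the redundant window $l=3$. Its entries follow from Theorems~\ref{t:conv} and~\ref{t:main}; they are not simulation results. Only the first two rows satisfy $\beta_\alpha+\beta_\sigma<2$. Overestimating the window length by one can worsen the order of the offset or destroy practical stability.

\begin{table}[h]
\centering
\caption{Exact order of the worst-case offset as $\eb\to0$.}\label{tab}
\begin{tabular}{ccc}
\toprule
$(\beta_\alpha,\beta_\sigma)$&$l=2$&$l=3$\\
\midrule
$(1/2,1/2)$&$\eb$&$\eb$\\
$(1/4,3/2)$&$\eb$&$\eb^{1/2}$\\
$(1,1)$&$\eb$&$\eb$\\
$(3/2,1)$&$\eb$&$\eb^{3/4}$\\
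$(1,2)$&$\eb$&does not vanish\\
$(5/2,1)$&divergence&divergence\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{s:con}
Under standard excitation, horizon, and terminal conditions, one-step data-driven MPC is locally exponentially input-to-state stable whenever the number $\eta$ in \eqref{e:eta} is small, and no constraint qualification is needed. For exponentially unstable plants satisfying Assumption~\ref{a:spare}, the resulting range of regularization exponents is exact off the line $\beta_\alpha=2$, and so is the order of the offset. Both are determined by whether the past window is redundant.

\appendix
\subsection{Proofs of Lemmas~\ref{l:nom} and~\ref{l:abs}}\label{x:nom}
Shift the nominal optimizer and append the terminal feedback. By Assumption~\ref{a:term}, the result is feasible, and $V(\xi_{t+1})\le V(\xi_t)-\|u_t\|_R^2-\|y_t\|_Q^2$. Each input and output occurs in at most $l$ extended states. Hence
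\begin{equation}\label{e:sum}
\textstyle\sum_{t\ge0}\|\xi_t\|^2\lesssim\|\xi_0\|^2+V(\xi_0),
\end{equation}
which proves convergence.

For $\xi\in\Xi$, steer $\Gamma\xi$ to zero in $n_x\le L-l$ steps by an input linear in $\xi$, and then apply zero. This prediction has $\bar\xi_L=0$. Since $\|z\|^2\lesssim J(z)\lesssim\|z\|^2$, the minimizer $Z\xi$ exists, is linear in $\xi$, and satisfies $\|Z\xi\|\lesssim\|\xi\|$. For small $\xi$ it lies in $\cZ$, so it is the nominal optimizer and $V(\xi)\lesssim\|\xi\|^2$.

By \eqref{e:sum}, the nominal trajectory from a small $\xi$ stays small and therefore equals $A_0^t\xi$. By homogeneity, $|\xi|_*^2:=\sum_{t\ge0}\|A_0^t\xi\|^2\le c_*\|\xi\|^2$ on $\Xi$, with $c_*\lesssim1$. Finally,
\[
|A_0\xi|_*^2=|\xi|_*^2-\|\xi\|^2\le(1-c_*^{-1})|\xi|_*^2 .
\]
This proves Lemma~\ref{l:nom}.

By definition, $v\in\cA$ if and only if some trajectory has zero input and output $v$ on the past window and, when $r=0$, also on the terminal window. Zero-input outputs lie in $\im\cO_l$, so the conditions of Lemma~\ref{l:abs} are necessary. Conversely, they prescribe the state at time $0$ and, when $r=0$, at time $L-l$. These states can be joined because $L-l\ge n_x$. \hfill$\square$

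\subsection{Proofs of Lemma~\ref{l:cand} and Proposition~\ref{p:sens}}\label{x:sens}
We omit the index $t$. Put $F=\Pi E(I-H^\dagger H)$. The solution of \eqref{e:G} is $G=F^\top(abI+FF^\top)^{-1}\Pi$, and $\Pi(I-EG)=ab(abI+FF^\top)^{-1}\Pi$. Since $x/(ab+x^2)\le1/(2\sqrt{ab})$ for $x\ge0$,
\begin{equation}\label{e:Gb}
\|G\|\le\frac{\chi}{2\sqrt{ab}},\quad\|I-EG\|\lesssim g,\quad\|\Pi(I-EG)\|\le\chi .
\end{equation}
The same formulas give
\begin{equation}\label{e:stat}
ab\,G=(I-H^\dagger H)E^\top\Pi(I-EG).
\end{equation}

\emph{The candidate.} Let $\alpha^\circ=H^\dagger(\xi,z^\circ)$. By \eqref{e:geps} and \eqref{e:Gb}, $\|E\Phi(I-EG)\|\lesssim\eta$. For small $\eta$, the equation
\[
s=E\alpha^\circ-e+E\Phi(I-EG)s
\]
therefore has a unique solution, and
\begin{equation}\label{e:s}
\|s\|\lesssim\eo\|\alpha^\circ\|+\|e\|,\quad\|s+e\|\lesssim\eo\|\alpha^\circ\|+\eta\|e\| .
\end{equation}
With $v=(I-EG)s$, define
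\begin{equation}\label{e:cand}
z=z^\circ+\Psi v,\quad\alpha=\alpha^\circ+\Phi v-Gs,\quad\sigma=\Pi v .
\end{equation}
Then $E\alpha-e=v$ and $HGs=0$, so \eqref{e:psi} yields \eqref{e:data}. We have $\|s\|\lesssim\omega\eb$, and hence $\|v\|\lesssim\omega\eta$. Moreover, $a\|\alpha^\circ+\Phi v\|^2\lesssim a\omega^2$, and \eqref{e:Gb} gives
\[
a\|Gs\|^2+\|\sigma\|^2/b\lesssim\chi\|s\|^2/b\lesssim\omega^2\eta .
\]
This proves Lemma~\ref{l:cand}.

\emph{Comparison with the optimizer.} Now take $z^\circ=Z\xi$ and put $\zeta=\|\xi\|+g\|e\|$. By \eqref{e:geps}, \eqref{e:Gb}, and \eqref{e:s},
\begin{equation}\label{e:zeta}
\|z\|+\|\alpha^\circ+\Phi v\|\lesssim\zeta,\qquad\|v+(I-EG)e\|\lesssim\eta\zeta .
\end{equation}
Let $(z^*,\alpha^*,\sigma^*)$ solve \eqref{e:mpc} with $\cZ$ replaced by $\cZ_0$. Let $(\Delta z,\Delta\alpha,\Delta\sigma)$ be the candidate \eqref{e:cand} minus this solution. The relaxed feasible set is affine, so the solution is orthogonal to this difference in the inner product defined by the cost. Thus
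\begin{equation}\label{e:D}
\begin{aligned}
\mathcal D^2&:=J(\Delta z)+a\|\Delta\alpha\|^2+b^{-1}\|\Delta\sigma\|^2\\
&=z^\top W\Delta z+a\alpha^\top\Delta\alpha+b^{-1}\sigma^\top\Delta\sigma .
\end{aligned}
\end{equation}
Put $h=E\Delta\alpha-\Delta\sigma$. Then $\|h\|\lesssim(\eo/\sqrt a+\sqrt b)\mathcal D\lesssim\sqrt\eta\,\mathcal D$, and \eqref{e:data} gives
\begin{equation}\label{e:diff}
(0,\Delta z)=H\Delta\alpha+Sh .
\end{equation}
In particular, $\Pi h=0$ and $\Delta z-\Psi h\in\cV$.

We bound \eqref{e:D} in three parts. First, $z$ is $W$-orthogonal to $\cV$, so
\[
|z^\top W\Delta z|=|z^\top W\Psi h|\lesssim\sqrt\eta\,\zeta\mathcal D .
\]
Second, $a|(\alpha^\circ+\Phi v)^\top\Delta\alpha|\lesssim\sqrt a\,\zeta\mathcal D\le\sqrt\eta\,\zeta\mathcal D$.

Third, $\sigma=\Pi\sigma$ and $\Pi h=0$ give $\sigma^\top\Delta\sigma=\sigma^\top E\Delta\alpha$. By \eqref{e:stat}, the remaining terms are
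\[
-a(Gs)^\top\Delta\alpha+b^{-1}\sigma^\top\Delta\sigma=b^{-1}\sigma^\top EH^\dagger H\Delta\alpha .
\]
The component of $\Delta\alpha$ in $\ker H$ has cancelled. By \eqref{e:diff}, $\|H\Delta\alpha\|\lesssim\mathcal D$. Also $\|\sigma\|\le\chi\|s\|$, so this part is $\lesssim\chi(\eo/b)\|s\|\mathcal D$.

Adding the three parts and using \eqref{e:s} and $\chi\eo^2/b\le\eta$, we obtain
\[
\|\Delta z\|\lesssim\mathcal D\lesssim\sqrt\eta\,\zeta+\chi(\eo/b)\|e\| .
\]
Together with \eqref{e:zeta} and \eqref{e:Gb}, this proves \eqref{e:exp} and \eqref{e:sens} for the relaxed solution. In particular, $\|z^*\|\lesssim\zeta\lesssim\delta_1+\eta_1$. For small $\delta_1$ and $\eta_1$ we get $z^*\in\cZ$, so the relaxed solution also solves \eqref{e:mpc}. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:entry}}\label{x:entry}
Suppose the claim is false. Then there are closed loops indexed by $j$, all satisfying (F) or all satisfying (I), with $\eta^j\to0$ and $\|\xi_t^j\|>\delta$ for $t\le j$.

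Since $\mathbb U$ is compact, $\xi_t^j$ is bounded in $j$ for each $t$. The gains $K^j$ are bounded too, because $K^\top RK\preceq P$. Pass to a diagonal subsequence along which $(P^j,K^j,r^j)\to(P,K,r)$ and $\xi_t^j\to\xi_t$ for every $t$. The limit ingredients satisfy Assumption~\ref{a:term}. Below, $J,\cZ,V$ refer to the limit, and we omit $j$ from $a,b,\eb,E,e_t$. All asymptotic statements are for fixed $t$ and $j\to\infty$.

We show that, for every $t$, we have $\xi_t\in\Xi_L$ and $z_t^{*j}$ tends to the nominal optimizer $\check z_t$ at $\xi_t$. Then $(\xi_t)$ is a nominal closed-loop trajectory with $\|\xi_t\|\ge\delta$ for all $t$, which contradicts Lemma~\ref{l:nom}.

If the optimal costs at time $t$ are bounded, then $z_t^{*j}$ is bounded, and \eqref{e:data} gives
\begin{equation}\label{e:res}
\operatorname{dist}\big((\xi_t^j,z_t^{*j}),\cB\big)=O\big(\eb/\sqrt a+\sqrt b+\eb\big)\to0 .
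\end{equation}
In that case every limit point of $z_t^{*j}$ is nominally feasible at $\xi_t$.

\emph{Case (F): the costs are bounded.} Here $\eb/\sqrt a=O(\sqrt b)$ and $\eb=o(\sqrt b)$. Define the output mismatch
\begin{equation}\label{e:mu}
\mu(\xi,z)=\big(0,\ \bar y_{[0,L-1]}-\cO_L\Gamma\xi-\mathcal T_L\bar u_{[0,L-1]}\big).
\end{equation}
It is linear, vanishes on $\cB$, and satisfies $(\xi,z)-S\mu(\xi,z)\in\cB$ for $\xi\in\Xi$.

Suppose that there are bounded $z^j\in\cZ^j$ with $\mu^j:=\mu(\xi_t^j,z^j)=O(\sqrt b)$. At $t=0$ this holds with $\mu^j=0$. The choice
\[
\alpha=H^\dagger\big((\xi_t^j,z^j)-S\mu^j\big),\qquad\sigma=E\alpha-e_t-\mu^j
\]
is feasible and has bounded cost. Hence \eqref{e:res} gives $\mu(\xi_t^j,z_t^{*j})=O(\sqrt b)$.

As in \cite{yang}, shift both the inputs and the outputs of $z_t^{*j}$, and append $K^j\bar\xi_L$ and $(C\Gamma+DK^j)\bar\xi_L$. The result is bounded and lies in $\cZ^j$. Its first $L-1$ future mismatch blocks at $\xi_{t+1}^j$ are shifted blocks of the old mismatch. The last block is $C\Gamma(\bar\xi_L-\hat\xi_L)$, where $\hat\xi_L$ is the true extended state reached under the inputs of $z_t^{*j}$. This block is also $O(\sqrt b)$. By induction, the optimal costs are bounded for every $t$.

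\emph{Case (F): limit points are optimal.} Let $z_t^{*j}\to z$ along a subsequence, and put $p=(\check z_t-z)/2$. Then $(0,p)\in\cB$.

We claim that $z_t^{*j}+p\in\cZ^j$ for large $j$. This uses a classical property of convex quadratic constraints; compare \cite{bank}. Let $q\le0$ be one of the inequalities defining $\cZ$. If $q(z+p)<0$, then the corresponding inequality of $\cZ^j$ holds for large $j$ by continuity. Otherwise, the convex function $q$ is nonpositive on the segment $[z,\check z_t]$ and zero at its midpoint, so it vanishes on the segment. Then $p$ is annihilated by the Hessian and by the linear part of $q$, and $q$ is invariant under translation by $p$. For the terminal inequality, this means that $p$ has zero terminal state, so the invariance holds for $P^j$ as well. The claim follows.

Add $(p,\alpha_p,E\alpha_p)$, with $\alpha_p=H^\dagger(0,p)$, to the optimal solution. The result is feasible for large $j$. The regularization terms change by $o(1)$, because they are bounded while $\sqrt a\,\alpha_p\to0$ and $E\alpha_p/\sqrt b\to0$. Optimality gives $J(z)\le J(z+p)$ in the limit. Since $J(\check z_t)\le J(z)$ and $J$ is strictly convex, it follows that $z=\check z_t$.

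\emph{Case (I).} Call $z$ strictly feasible at $\xi$ if $(\xi,z)\in\cB$, its inputs lie in $\operatorname{int}\mathbb U$, and $\|\bar\xi_L\|_P^2<r$. Such a point exists at $\xi_0$: take $\theta$ times a limit point of feasible predictions at $\xi_0^j/\theta$.

Suppose that $z'$ is strictly feasible at $\xi_t$. Then so is $z^\tau=(1-\tau)\check z_t+\tau z'$ for $\tau\in(0,1]$. Apply Lemma~\ref{l:cand} with $z^\circ=z^\tau+Z(\xi_t^j-\xi_t)$. For large $j$ this gives feasible points of \eqref{e:mpc} whose costs tend to $J(z^\tau)$. Letting $\tau\to0$ shows that the upper limit of the optimal costs is at most $V(\xi_t)$. Every limit point of $z_t^{*j}$ is therefore feasible and optimal, so $z_t^{*j}\to\check z_t$.

Shift $\check z_t$ and append the terminal feedback. This prediction is feasible at $\xi_{t+1}$ and has $\|\bar\xi_L\|_P^2\le\theta^2r<r$. Multiply its inputs by a factor slightly below one and recompute the outputs. The result is strictly feasible at $\xi_{t+1}$, which completes the induction. \hfill$\square$

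\subsection{Proof of Theorem~\ref{t:iss}}\label{x:iss}
Put $\rho=(1+\rho_0)/2$. If $|\xi_t|_*\le\delta_1$ and $\eta$ is small, then Lemma~\ref{l:nom} and \eqref{e:sens} give, with $c_3\lesssim1$,
\begin{align*}
|\xi_{t+1}|_*&\le(\rho_0+c_3\sqrt\eta)|\xi_t|_*+c_3g\|e_t\|\\
&\le\rho|\xi_t|_*+c_3g\|e_t\| .
\end{align*}
By \eqref{e:geps}, $g\|e_t\|\le2\sqrt l\,\eta$. Hence the set $\{|\xi|_*\le\delta_1\}$ is invariant for small $\eta$. It contains the ball of radius $\delta=\delta_1/\sqrt{c_*}$ in $\Xi$. Iterating, and using $\|e_t\|\le\sum_{k=t-l}^{t-1}\|\varepsilon_k\|$, proves \eqref{e:iss} for $\|\xi_0\|\le\delta$.

Now let (F) or (I) hold with $\|\xi_0\|>\delta$. Proposition~\ref{p:entry} gives $t_1\le t_0$ with $\|\xi_{t_1}\|\le\delta$. Since $\mathbb U$ is compact, $\|\xi_t\|\le c_4$ for $t\le t_0$, where $c_4$ depends on $\varrho$ and $t_0$. Thus
\[
\|\xi_t\|\le c_4\delta^{-1}\rho^{-t_0}\rho^t\|\xi_0\|,\qquad t\le t_1 .
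\]
For $t\ge t_1$, apply the local estimate from time $t_1$ and use $\|\xi_{t_1}\|\le\|\xi_0\|$. This gives \eqref{e:iss} with a larger $c$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:conv}}\label{x:conv}
In this proof, constants may also depend on the fixed $P$ and $r$. By Assumption~\ref{a:spare} and Lemma~\ref{l:fl}, the first $M-n_yT$ columns of $H$ span $\cB$.

\emph{Statement 1.} For $i=1,\dots,n_y$, let $\varepsilon^d$ equal $\eb$ times the $i$th unit vector at sample $M-1-(i-1)T$. Let it be zero elsewhere. Then $E=\eb E_0$, where the last $n_yT$ columns of $E_0$ form a permutation matrix and the other columns vanish. Hence $\alpha\mapsto(H\alpha,E_0\alpha)$ maps onto $\cB\times\mathbb R^{Tn_y}$.

For any $\xi_t\in\Xi$, take $\mu=\mu(\xi_t,0)$ from \eqref{e:mu}. There is an $\alpha$ with $H\alpha=(\xi_t,0)-S\mu$, $E\alpha=\mu$, and $\|\alpha\|\lesssim\|\xi_t\|/\eb$. With zero online noise, the point $(0,\alpha,0)$ is feasible. Comparing costs gives
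\begin{equation}\label{e:weak}
\|u_t\|\lesssim(\sqrt a/\eb)\,\|\xi_t\| .
\end{equation}

On $\Xi$ we have $\Gamma\tilde A=A\Gamma$, and $\Gamma\Xi=\mathbb R^{n_x}$. So $\tilde A|_\Xi$ has an eigenvalue of modulus greater than one. Split $\xi=\xi^u+\xi^s$ along the spectral subspaces for moduli greater than one and at most one. Choose norms with $|\tilde A\xi^u|\ge\lambda_1|\xi^u|$ and $|\tilde A\xi^s|\le\lambda_2|\xi^s|$, where $1<\lambda_2<\lambda_1$.

Suppose that $|\xi_t^s|\le|\xi_t^u|$ and that $a/\eb^2$ is small. By \eqref{e:weak}, both components of $\tilde Bu_t$ have norm at most $\frac12(\lambda_1-\lambda_2)|\xi_t^u|$. Therefore
\[
|\xi_{t+1}^u|\ge\tfrac12(\lambda_1+\lambda_2)|\xi_t^u|\ge|\xi_{t+1}^s| .
\]
Every nonzero initial state in this cone thus gives a divergent trajectory.

\emph{Statement 2.} By observability, there are zero-input trajectories with arbitrarily small $\xi_0$ and unbounded output. Let $t^*\ge0$ be the first time with $\|y_{t^*}\|>\eb$, and set $\varepsilon_k=-y_k$ for $k<t^*$. The controller sees a zero window and applies zero up to and including time $t^*$. Hence $\|\xi_{t^*+1}\|>\eb$.

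\emph{Preparation for Statements 3 and 4.} Since $\chi=1$, there is a unit vector $\nu=(\nu_0,\dots,\nu_{l-1})$ with $\sum_i\nu_i^\top CA^i=0$. Multiplying this identity by a power of $A$ shifts the blocks of $\nu$, so we may assume $f:=\nu_{l-1}\ne0$. By Lemma~\ref{l:abs}, $\hat\nu=(\nu,0)\in\cA^\perp$. For both statements we choose the online noise so that $e_0=\eb\hat\nu$, and we use $\|\xi_1\|\ge\|u_0\|$.

Because $L-l\ge n_x+1$, the state can be returned to zero by time $L-l$ after an arbitrary first input. So every vector in $\mathbb R^{n_u}$ is the first input of some element of $\cV$.

\emph{Statement 3.} Since $f\ne0$, we can solve recursively for $w_0,\dots,w_{N-1}\in\mathbb R^{n_y}$ in
\[
\textstyle\sum_{i=0}^{l-1}\nu_i^\top w_{j+i}=(u^d_{j+l})_1,\qquad0\le j\le M-1 .
\]
Here $(\cdot)_1$ denotes the first entry, and $w\ne0$ by excitation. Take $\varepsilon^d=c_w\eb w$, where $c_w=1/\max_k\|w_k\|$.

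Write $\pi(z)=(\bar u_0)_1$ and $\sigma'=\sigma+e_0$. Equation \eqref{e:data} becomes $(0,z)=H\alpha+S(E\alpha-\sigma')$. At every feasible point we thus have $E\alpha-\sigma'\in\cA$, and so
\[
\hat\nu^\top\sigma'=\hat\nu^\top E\alpha=c_w\eb\,\pi(z).
\]
With $s=\eb^2/b$, the cost equals
\[
J(z)+a\|\alpha\|^2+b^{-1}\|\sigma'\|^2-2c_ws\,\pi(z)+s .
\]

Fix $z^1\in\cV$ with $\pi(z^1)=1$, and put $\alpha^1=H^\dagger(0,z^1)$. The point $(z,\alpha,\sigma')=\tau(z^1,\alpha^1,E\alpha^1)$ is feasible for $0\le\tau\le\tau_0$, where $\tau_0>0$ is a constant. Its first three cost terms sum to at most $c_5(1+s)\tau^2$. At the optimizer these terms are nonnegative, so
\[
\pi(z_0^*)\ge\tau-\frac{c_5(1+s)}{2c_ws}\,\tau^2 .
\]
The choice $\tau=\min\{\tau_0,c_w/c_5\}\,s/(1+s)$ gives $\pi(z_0^*)\ge\tau/2$, which is the claim.

\emph{Statement 4.} Put $\Lambda=\eb/\sqrt{ab}$. We may assume $\Lambda\ge1$, since otherwise the claim is trivial once $c_2\ge c_1$. Let $\Psi_0v$ be the first input of $\Psi v$.

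\emph{Step 1: some $v\in\cA$ with zero past has $\Psi_0v\ne0$.} Suppose not, and let $v$ be supported on the blocks $0,\dots,L-l-1$. Then $Sv=(0,z_v)$ with $z_v\in\cZ_0$, so $v\in\cA$. Moreover, $\Psi v=z_v-p_v$, where $p_v$ is the $W$-orthogonal projection of $z_v$ onto $\cV$. By our supposition, $p_v$ has zero first input.

For $u\in\mathbb R^{n_u}$, let $z^u$ minimize $J$ among the elements of $\cV$ with first input $u$, and let $y^u_k$ be its outputs. This minimizer is $W$-orthogonal to $p_v$. Hence
\[
0=(z^u)^\top Wp_v=(z^u)^\top Wz_v=\textstyle\sum_{k=0}^{L-l-1}(y^u_k)^\top Qv_k .
\]
Since $v$ is arbitrary, $y^u_0=\dots=y^u_{L-l-1}=0$ for every $u$.

Let $M_i$ be the first nonzero Markov parameter, where $M_0=D$ and $M_i=CA^{i-1}B$ for $i\ge1$. Minimality gives $i\le n_x\le L-l-1$. But $y^u_i=M_iu$, which is nonzero for a suitable $u$. This is a contradiction.

\emph{Step 2: the offline noise.} Among the vectors found in Step~1, choose $v$ so that the index $j$ of its first nonzero block is maximal. Let $\mathcal Y$ be the space of output sequences that vanish in all blocks up to and including $j$. By maximality, $\Psi_0$ vanishes on $\mathcal Y\cap\ker\Pi$. Therefore
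\begin{equation}\label{e:fac}
\|\Psi_0v'\|\lesssim\|\Pi v'\|,\qquad v'\in\mathcal Y .
\end{equation}

Let $E_\gamma$ be the depth-$T$ Hankel matrix of the sequence whose last $L$ samples are $\gamma_0,\dots,\gamma_{L-1}$ and whose other samples vanish. For $k=(k_1,\dots,k_M)$, the vector $E_\gamma k$ has zero past, and
\[
\textstyle(E_\gamma k)_i=\sum_{q=0}^ik_{M-q}\,\gamma_{i-q},\qquad0\le i\le L-1 .
\]
The last column of $H$ is a combination of the others, so there is $k^\circ\in\ker H$ with $k_M^\circ=1$. Solve the triangular system $E_\gamma k^\circ=v$ for $\gamma$, and rescale $v$ and $\gamma$ so that $\|\gamma\|\le1$. Then $\gamma_i=0$ for $i<j$, and $\gamma_j=v_j$. Hence $E_\gamma k-k_Mv\in\mathcal Y$ for every $k$. Since $\Pi v=0$, \eqref{e:fac} gives
\begin{equation}\label{e:fac2}
\|\Psi_0E_\gamma k-k_M\Psi_0v\|\lesssim\|\Pi E_\gamma k\| .
\end{equation}

Let $E_f$ be the Hankel matrix of the sequence equal to $f$ at sample $N-L-1$ and zero elsewhere. Choose the offline noise so that
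\[
E=\sqrt{ab}\,E_f+\eb E_\gamma=\sqrt{ab}\,(E_f+\Lambda E_\gamma).
\]
This noise is admissible, because $\Lambda\ge1$ and the two sequences have disjoint supports.

\emph{Step 3: the response.} By \eqref{e:G}, $Ge_0=\Lambda k^*$, where $k^*$ minimizes over $\ker H$ the function
\begin{align*}
\varphi(k)&=\|k\|^2+\|\hat\nu-\Pi(E_f+\Lambda E_\gamma)k\|^2\\
&=1-2\|f\|^2k_M+\|k\|^2+\|\Pi(E_f+\Lambda E_\gamma)k\|^2 .
\end{align*}
Here we used $\hat\nu^\top E_\gamma=0$ and $\hat\nu^\top E_fk=\|f\|^2k_M$.

Since $\Pi E_\gamma k^\circ=0$, testing with a small fixed multiple of $k^\circ$ gives $\varphi(k^*)\le1-c_6$, with $c_6>0$ independent of $\Lambda$. That is,
\[
2\|f\|^2k_M^*\ge c_6+\|k^*\|^2+\|\Pi(E_f+\Lambda E_\gamma)k^*\|^2 .
\]
It follows that $k_M^*\ge c_6/2$, $\|k^*\|\le2$, and $\|\Pi E_\gamma k^*\|\lesssim1/\Lambda$.

We have $EGe_0=\eb(E_f+\Lambda E_\gamma)k^*$, so \eqref{e:fac2} gives $\|\Psi_0EGe_0\|\ge\eb(c_7\Lambda-c_8)$ with $c_7>0$. Finally, apply \eqref{e:exp} with $\xi_0=0$ and $g=1+\eb/b+\Lambda$. This yields
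\[
\|u_0\|\ge\eb\Big(c_7\Lambda-c_9\big(1+\eb/b+\sqrt\eta\,\Lambda\big)\Big).
\]
The claim follows once $\eta_3\le\eta_1$ and $c_9\sqrt{\eta_3}\le c_7/2$. \hfill$\square$

\end{document}
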